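# Permutation-Invariant Graph Partitioning under Noise: How Fine Can a Stable Partition Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-invariant partitioning scheme gives corresponding vertices of isomorphic graphs the same part index. We ask how much of this agreement can survive when two graphs are only nearly isomorphic. Take a uniformly random $n$-vertex graph and a copy with edge correlation $e^{-t}$, and require parts of size at most $n/k$. For every growing $k\le n$, we find the exact exponent of the best probability that a vertex keeps its index. Put $m=\log\log k/\log\log\log k$. This probability tends to one if and only if $mt\log k\to0$, and when $mt\log k\to\infty$ it equals
$$k^{-(1+o(1))\tanh(mt/2)}.$$
The upper bound holds for all schemes, whatever their computational cost. In particular, at any fixed noise rate, a canonical labelling preserves the labels of only $n^{o(1)}$ vertices on average. The proof rests on a hypercontractive inequality for symmetric graph polynomials that charges for connected components instead of edges.

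## 1 Introduction

Hevapathige and Wang (2023) introduced Graph Partitioning Neural Networks (GPNNs), which begin by dividing a graph into parts according to a permutation-invariant scheme. The parts are indexed, and an index is meant to have the same meaning in every graph. Partition isomorphism compares parts with equal indices, and a GPNN learns a separate weight matrix for each index.

Invariance makes indices consistent between isomorphic graphs, but it says nothing about graphs that differ in a small fraction of their edges. The trivial scheme is perfectly stable and carries no information. The degree scheme has many small parts, but one new edge changes the index of both endpoints. Hevapathige and Wang close by asking how optimal schemes might be determined. We study a criterion of optimality that they do not consider.

**Present work.** We ask: *among all invariant schemes with parts of a given size, how often can a vertex keep its index under edge noise?* We answer this for uniformly random graphs. Our contributions are:

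- **Exact trade-off:** We determine the noise threshold and the optimal exponent for all part sizes from $o(n)$ down to single vertices (Theorem 3.3).
- **Optimal scheme:** We attain this exponent by hashing signed counts of small rooted subgraphs (Section 4).
- **Impossibility:** We prove that no scheme does better, using a sharpened hypercontractive inequality for symmetric graph polynomials (Section 5).
- **Efficient partitioning:** For each fixed $\delta>0$, we give a polynomial-time scheme that tolerates noise $(\log k)^{-1-\delta}$ (Section 6).

## 2 Related Work

**Canonical labelling and graph alignment.** Babai, Erdős and Selkow (1980) gave a canonical labelling of almost all graphs. Dai et al. (2019) used its signatures to align correlated random graphs of density $p=o(1)$ at noise $o(p^5/\log^6n)$. Degree profiles tolerate noise of order $1/\log^2n$ (Ding et al., 2021), and signed tree counts tolerate constant noise (Mao et al., 2023). These alignment methods compare information from both graphs, whereas a partitioning scheme must commit to an index after seeing one. Our results separate the two tasks. We borrow signed rooted counts from this literature, and the use of superexponentially many small patterns from Barak et al. (2019).

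Smoothed analysis (Anastos et al., 2024) asks whether a perturbed graph can be labelled, without requiring its labels to match the original ones. Robust GNN expressivity is the subject of *Noisy isomorphism* (2026).

**Agreement without communication.** Bogdanov and Mossel (2011) studied agreement on a random value extracted from correlated strings. Their hypercontractive argument gives the bound $k^{-\tanh(t/2)}$ in our setting, and that exponent is optimal for unstructured strings. It is the best earlier upper bound that we know for our problem. We show that permutation invariance replaces $t$ by $mt$, where $m\to\infty$. Our rounding step is the spherical-cap method of locality-sensitive hashing (see Andoni and Razenshteyn, 2015).

**Fourier analysis of graph functions.** Bourgain and Kalai (1997) exploited symmetry in the Fourier spectrum of graph properties. Janson (1994) showed that signed counts of fixed connected graphs are asymptotically independent Gaussians. We need to handle growing patterns and events of probability $1/n$. For this we adapt the replacement method, in the spirit of Mossel et al. (2010) and the global hypercontractivity of Keevash et al. (2024).

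To our knowledge, the optimal noise stability of fine invariant partitions has not been determined before, even for canonical labellings.

## 3 Graph Partitioning Schemes under Noise

Graphs have vertex set $V=\{1,\dots,n\}$, and logarithms are natural. We encode a graph $G$ by signs $x_e$, with $x_e=1$ for edges and $x_e=-1$ for non-edges. For a set $S$ of vertex pairs, $V(S)$ denotes its set of endpoints and $x_S=\prod_{e\in S}x_e$.

The following is the notion of Hevapathige and Wang, written as a vertex colouring.

**Definition 3.1 (Partitioning Scheme).** A *scheme* assigns an index $\lambda(G,v)$ to each vertex of each graph, so that $\lambda(\pi G,\pi v)=\lambda(G,v)$ for every permutation $\pi$. Its parts are $V_i(G)=\{v:\lambda(G,v)=i\}$. Parts may be empty, and the number of indices is unrestricted.

Throughout, $G$ is uniformly random. Its noisy copy $G'$ is obtained by flipping each pair independently with probability $(1-e^{-t})/2$, where $t>0$.

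**Definition 3.2 (Retention).** A vertex $v$ is *$k$-retained* if, for some index $i$, it lies in both $V_i(G)$ and $V_i(G')$, and both parts have size at most $n/k$. Let $R(\lambda)$ be the probability of this event, which does not depend on $v$. Put $R_{n,k}(t)=\sup_\lambda R(\lambda)$.

Without invariance, a fixed partition of $V$ into small parts would retain every vertex. Any loss is therefore due to invariance. All limits below are taken as $n\to\infty$, with $k=k(n)\le n$, $k\to\infty$ and $t=t(n)$. We write
$$m=\frac{\log\log k}{\log\log\log k},\qquad\text{so that}\qquad m\log m=(1+o(1))\log\log k.$$

**Theorem 3.3.**

(a) $R_{n,k}(t)\to1$ if and only if $mt\log k\to0$.

(b) If $mt\log k\to\infty$, then $R_{n,k}(t)=k^{-(1+o(1))\tanh(mt/2)}$.

In both cases, schemes with $k^{1+o(1)}$ indices attain the stated value.

For $k=n$, a retained vertex has an index that identifies it uniquely in both graphs. Substituting $k=n$ gives the following.

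**Corollary 3.4.** An invariant scheme can give all but $o(n)$ vertices, on average, the same unique label in $G$ and $G'$ if and only if
$$t=o\!\left(\frac{\log\log\log n}{\log n\,\log\log n}\right).$$
If $t\gg\log\log\log n/\log\log n$, and in particular if $t$ is fixed, then every scheme does so for at most $n^{o(1)}$ vertices on average.

By contrast, for small fixed $t$, an algorithm that sees both graphs without their labels can recover the whole vertex correspondence with high probability (Mao et al., 2023). All proofs are in the Appendix.

## 4 Proposed Partitioning Scheme

The scheme maps each vertex to a vector with slightly more than $\log k$ coordinates, and then rounds this vector to an index. Write $\bar\Phi$ for the standard Gaussian upper tail, and set
$$D=\lceil\log k\,\log\log k\rceil,\quad \delta_0=(\log\log k)^{-1/3},\quad \theta=\sqrt{2(1+25\delta_0)\log k},\quad M=\left\lceil\frac{\log k}{\bar\Phi(\theta)}\right\rceil.$$
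Note that $M=k^{1+o(1)}$.

**Definition 4.1 (Signature).** An *$h$-family* consists of connected graphs $H_1,\dots,H_D$, each with one marked vertex, that are pairwise non-isomorphic as marked graphs. Each has $h-1$ edges and the same number $\nu$ of vertices. The *signature* $Z(G,v)\in\mathbb R^D$ has coordinates
$$Z_j(G,v)=N_j^{-1/2}\sum_{(w,S)}x_{vw}\,x_S .$$
Here $(w,S)$ ranges over the $N_j$ pairs in which $S$ is a copy of $H_j$ in the complete graph on $V\setminus\{v\}$, with its mark at $w$. Put $z(G,v)=Z(G,v)/|Z(G,v)|$ if $|Z(G,v)|\ge\sqrt D/2$, and $z(G,v)=0$ otherwise.

**Definition 4.2 (Cap Scheme).** Draw independent standard Gaussian vectors $g_1,\dots,g_M\in\mathbb R^D$ once, for use on all graphs. Let $\lambda(G,v)$ be the least $i$ with $\langle g_i,z(G,v)\rangle\ge\theta$, or $0$ if there is none.

Every choice of these vectors gives an exactly invariant scheme, and the construction does not depend on $t$.

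**Proposition 4.3.** Consider the cap scheme of an $h$-family with $h\le\sqrt{\log k}$.

(a) If $ht\log k\to0$, then $\mathbb E_gR(\lambda)\to1$.

(b) If $ht\log k\to\infty$, then $\mathbb E_gR(\lambda)\ge k^{-(1+o(1))\tanh(ht/2)}$.

A pattern with $h$ edges amplifies noise by a factor of $h$, so we want the smallest patterns that supply $D$ coordinates.

**Lemma 4.4.** There is an $h$-family with $h=(1+o(1))m$ and $\nu=\lfloor m/\log m\rfloor$.

## 5 Stability Analysis

We now consider an arbitrary scheme. Let $f_i$ be the indicator of the event that $\lambda(G,1)=i$ and $|V_i(G)|\le n/k$. Each $f_i$ is invariant under permutations fixing vertex $1$. Averaging over vertices gives $\mu_i:=\mathbb Ef_i\le1/k$, and clearly $\sum_if_i\le1$. Expanding $f_i=\sum_S\hat f_i(S)x_S$, we have
$$R(\lambda)=\sum_i\sum_Se^{-t|S|}\hat f_i(S)^2,\qquad \sum_i\sum_S\hat f_i(S)^2\le1.\tag{1}$$
It therefore suffices to bound
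$$W(\ell)=\sum_iW_i(\ell),\qquad W_i(\ell)=\sum_{|S|\le\ell}\hat f_i(S)^2.$$

We use the Bonami–Beckner inequality (O'Donnell, 2014, Theorem 9.21). If $P$ is a multilinear polynomial of degree at most $d$ in independent uniform signs, then for real $q\ge2$,
$$\|P\|_q\le(q-1)^{d/2}\|P\|_2.\tag{2}$$
By the triangle inequality, a sum $\alpha$ of squares of such polynomials satisfies
$$\|\alpha\|_p\le(2p-1)^d\,\mathbb E\alpha\qquad(p\ge1).\tag{3}$$
Our first lemma replaces the degree in (2) by a number of components.

**Definition 5.1 (Bridges and Types).** Let $T\subseteq V$, and call vertices outside $T$ *free*. The *$T$-bridges* of an edge set $S$ are the classes of the finest partition of $S$ in which edges with a common free endpoint lie together. The *$T$-type* of $S$ is its orbit under the permutations fixing $T$ pointwise. A polynomial is *$T$-invariant* if the coefficient of $x_S$ depends only on the $T$-type of $S$.

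We identify a monomial $x_S$ with its edge set $S$.

**Lemma 5.2.** For every real $q\ge2$ there is $c=c(q)>0$ such that the following holds for large $n$. Let $|T|\le n/2$, and let $F,P$ be $T$-invariant polynomials such that:

1. every monomial of $F$ or $P$ has at most $\log^2n$ edges, and its free vertices have degree at most $c\log n$;
2. no monomial of $F$ has a $T$-bridge in common with a monomial of $P$;
3. every monomial of $P$ has at most $d$ $T$-bridges.

Then
$$\mathbb E\big[F^2|P|^q\big]\le(1+n^{-c})\,(q-1)^{qd/2}\,\|F\|_2^2\,\|P\|_2^q.$$

Vertices of large degree in a monomial need separate treatment. They arise, for example, when a scheme uses a vertex of maximum degree as a landmark. We will move them into $T$ by differentiating. Write $\partial_Jf=\sum_{S\supseteq J}\hat f(S)x_{S\setminus J}$.

**Lemma 5.3.** Let $q\ge2$ and $L\ge2$, and let $f$ take values in $[0,1]$. Put $\tilde f=\sum_S(1-1/L)^{|S|}\hat f(S)x_S$. For every $s\ge0$, we have pointwise
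$$\sum_{|J|=s}(\partial_J\tilde f)^2\le(4qL^2)^s\,\tilde f^{\,2-2/q}.$$

Together, these lemmas give our main technical result.

**Theorem 5.4.** Fix $q>2$, $C\ge1$ and $0<\delta<1$. Uniformly over all schemes and all $0\le\ell\le Cm\log k$,
$$W(\ell)\le k^{-(1-2/q)+o(1)}\,(q-1)^{\ell/((1-\delta)m)}.$$

*Remark 5.5.* Inequality (2) alone gives this bound with $(q-1)^\ell$ as the last factor. The gain comes from a shortage of small graphs. Bridges with at most $(1-\delta)m$ edges can be combined in only $k^{o(1)}$ ways, so we can sum over all their combinations. At most $\ell/((1-\delta)m)$ bridges remain, and Lemma 5.2 charges each of them once.

## 6 Complexity and Practical Choices of Schemes

By enumeration, the optimal scheme takes $n^{O(m/\log m)}$ arithmetic operations, which is slightly superpolynomial. Simpler patterns come close to the threshold in polynomial time.

**Proposition 6.1.** For each fixed integer $s\ge4$, there is a cap scheme computable with $n^{s+2+o(1)}$ arithmetic operations such that $\mathbb E_gR(\lambda)\to1$ whenever $t\le(\log k)^{-1-1/(s-2)}$.

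For comparison, consider the degree scheme $\Phi_{\text{degree}}$ of Hevapathige and Wang. Given that $j$ pairs at a vertex are flipped, its degree changes by a sum of $j$ independent uniform signs. The retention of this scheme therefore tends to zero as soon as $nt\to\infty$.

## 7 Conclusion, Limitations and Future Work

We determined how the fineness of an invariant partition limits its stability. For parts of size $n/k$, invariance multiplies the effective noise rate by $\log\log k/\log\log\log k$. The limit applies equally to hand-designed schemes, learned schemes and canonical labellings.

Our results are asymptotic and concern uniformly random graphs. They bound the stability of the partition supplied to a GPNN, and do not bound its predictive accuracy. It remains open whether a polynomial-time scheme attains the exact threshold. Sparse graphs, in which rare subgraphs can serve as landmarks, may follow a different law.

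## Appendix: Proofs

### A.1 Proof of Proposition 4.3

Fix $v$, and write $Z=Z(G,v)$ and $Z'=Z(G',v)$. Since $\nu\le h\le\sqrt{\log n}$, the quantities $D$, $9^h$ and $\nu^{O(\nu)}$ are all $n^{o(1)}$. Each coordinate of $Z$ is homogeneous of degree $h$ and has norm one. Hence
$$\mathbb E|Z-Z'|^2=2D(1-e^{-ht}).\tag{4}$$

**Step 1: lengths.** Write $Z=\sum_wx_{vw}Y_w$, where $Y_w\in\mathbb R^D$ depends only on $G-v$. Let $\Sigma=\sum_wY_wY_w^{\mathsf T}$. Then
$$(\Sigma-I)_{ij}=(N_iN_j)^{-1/2}\sum_w\sum_{S_1\ne S_2}x_{S_1}x_{S_2},$$
where $S_1,S_2$ are copies of $H_i,H_j$ marked at $w$. The second moment of the double sum counts tuples $(w,S_1,S_2,w',S_3,S_4)$ that cover every edge an even number of times.

Each vertex of such a tuple lies in at least two of the four copies. Suppose each lies in exactly two. A vertex common to $S_1$ and $S_2$ then has the same incident edges in both. Starting at $w$ and using connectivity gives $S_1=S_2$, a contradiction. So the tuple spans at most $2\nu-1$ vertices, and there are at most $n^{2\nu-1}(2\nu)^{4\nu}$ tuples. As $N_j\ge\binom{n-1}{\nu}$, the Frobenius norm satisfies
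$$\mathbb E\|\Sigma-I\|_{\mathrm F}^2\le n^{-1+o(1)}.$$

Given $G-v$, the variable $|Z|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2\|\Sigma\|_{\mathrm F}^2$. Thus, with probability $1-o(1)$, we have $\Sigma\preceq2I$ and $|Z|^2=(1+o(1))D$. The same holds for $G'$.

**Step 2: other vertices.** Call $u\ne v$ *close* if $|\langle z(G_1,u),z(G_2,v)\rangle|>3\delta_0$ for some $G_1,G_2\in\{G,G'\}$. We show that, with probability $1-o(1)$, at most $n/k^2$ vertices are close.

Let $Z^\circ(G_1,u)$ consist of the terms of $Z(G_1,u)$ that avoid $v$. Each coordinate of their difference has second moment $\nu/(n-1)$. By (3), the length of the difference has fourth moment at most $n^{-2+o(1)}$. So, with probability $1-o(1)$, this length is at most $1$ for all $u$ and both choices of $G_1$.

Condition on $G-v$ and $G'-v$, with $\Sigma\preceq2I$ in both. Then $Z^\circ=Z^\circ(G_1,u)$ is fixed, and Hoeffding's inequality gives
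$$\Pr\big[\,|\langle Z^\circ,Z(G_2,v)\rangle|>\delta_0\sqrt D\,|Z^\circ|\,\big]\le2e^{-\delta_0^2D/4}\le k^{-3}.$$
If this event does not occur and the difference above has length at most $1$, then
$$|\langle z(G_1,u),z(G_2,v)\rangle|\le2\delta_0(1+2/\sqrt D)+2/\sqrt D\le3\delta_0.$$
Markov's inequality proves the claim.

**Step 3: rounding.** Fix $G,G'$ satisfying the conclusions of Steps 1 and 2. Put $z=z(G,v)$, $z'=z(G',v)$ and $r=\langle z,z'\rangle$. Assume $r\ge-1/2$, and let $\alpha=2/(1+r)$.

Say that a standard Gaussian vector $g$ *captures* $y$ if $\langle g,y\rangle\ge\theta$. Let $p_1=\bar\Phi(\theta)$, and let $p_2$ be the probability that $g$ captures both $z$ and $z'$. Write $\langle g,z\rangle=\xi$ and $\langle g,z'\rangle=\xi'=r\xi+\sqrt{1-r^2}\,\zeta$, with $\xi,\zeta$ independent standard Gaussians. For $r\ge0$, this gives
$$p_2\ge p_1\,\bar\Phi\big(\theta\sqrt{\alpha-1}\big).\tag{5}$$
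For all $r\ge-1/2$, we have
$$p_2=\Omega\big(\theta^{-2}e^{-\alpha\theta^2/2}\big).\tag{6}$$
For $r\ge0$ this follows from (5). For $r<0$, integrate the density of $(\xi,\xi')$ over $[\theta,\theta+1/\theta]^2$.

Let $y=z(G_1,u)\ne0$, where $u$ is not close. If $g$ captures $z$, $z'$ and $y$, then its inner product with $(z+z')/(1+r)+y$ is at least $(\alpha+1)\theta$. That vector has squared length at most $\alpha+1+24\delta_0$. So all three are captured with probability at most $e^{-(\alpha+1-24\delta_0)\theta^2/2}$. By (6), the conditional probability of capturing $y$, given that $z$ and $z'$ are captured, is
$$O\big(\theta^2e^{-(1-24\delta_0)\theta^2/2}\big)=O\big(k^{-1-\delta_0/2}\log k\big)=o(1/k).\tag{7}$$

Let $\mathcal A$ be the event that some $g_i$ captures $z$ or $z'$, and that the first such $g_i$ captures both. Since $Mp_1\ge\log k$, we have $\Pr[\mathcal A]=(1-o(1))\,p_2/(2p_1-p_2)$.

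Given $\mathcal A$ and its index $i$, the vector $g_i$ is a Gaussian conditioned to capture $z$ and $z'$. By (7), Markov's inequality and Step 2, with conditional probability $1-o(1)$ each of $V_i(G)$ and $V_i(G')$ contains fewer than $n/(2k)$ vertices besides $v$. Both parts then have size at most $n/k$. (If $n/k<2$, they are singletons.) Therefore
$$\Pr_g[v\text{ is }k\text{-retained}]\ge(1-o(1))\frac{p_2}{2p_1-p_2}.\tag{8}$$

**Step 4: the two regimes.** We use the inequality $1-r\le|Z-Z'|^2/(2|Z||Z'|)$.

If $ht\log k\to0$, then (4) and Step 1 show that $(1-r)\theta^2\to0$ in probability. Given $\xi\ge\theta$, the variable $\theta(\xi-\theta)$ converges in law to an exponential variable, while $\theta(\xi'-\xi)\to0$ in probability. Hence $p_2/p_1\to1$, and (8) proves (a).

For (b), fix $0<\eta<1/4$. By (4), Markov's inequality and Steps 1 and 2, with probability at least $\eta/2$ the conclusions of those steps hold and
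$$1-r\le(1+2\eta)(1-e^{-ht}).$$
In that case $r\ge-1/2$ and
$$\alpha-1=\frac{1-r}{1+r}\le\frac{1+2\eta}{1-2\eta}\tanh(ht/2).$$
Apply (5) if $r\ge0$ and (6) otherwise. Since $\tanh(ht/2)\log k\to\infty$, we obtain
$$p_2/p_1\ge k^{-(1+O(\eta)+o(1))\tanh(ht/2)}.$$
For the same reason, constant factors can be absorbed into the exponent. Now apply (8) and let $\eta\to0$. ∎

### A.2 Proof of Lemma 4.4

Fix $\delta>0$, and put $h=\lceil(1+\delta)m\rceil$ and $\nu=\lfloor m/\log m\rfloor$. Add $h-\nu$ edges to a fixed path on $\nu$ vertices, marked at one end. The number of isomorphism classes obtained is at least
$$\frac1{\nu!}\binom{\binom\nu2-\nu+1}{h-\nu}\ge\frac1{\nu!}\left(\frac{\nu^2}{3h}\right)^{h-\nu}=m^{(1+\delta-o(1))m}=(\log k)^{1+\delta-o(1)}.$$
This exceeds $D$ for large $k$. Let $\delta\to0$ sufficiently slowly. ∎

### A.3 Proof of Lemma 5.2

Normalise so that $\|F\|_2=\|P\|_2=1$, and put $\Psi(a,b)=a^2|b|^q$. Let $\gamma=3$ if $q=2$, and $\gamma=\min(q,3)$ otherwise. Choose $\kappa>0$ with $\gamma(1/2-\kappa)>1$, and set $\eta=n^{-1/2+\kappa}$. Take $c$ small enough that $\Delta=c\log n$ satisfies
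$$\big(3(2q-1)^{q/2}\big)^{\Delta}\le n^\kappa.$$

Introduce an independent uniform sign $y_K$ for every nonempty edge set $K$. For a polynomial $H$ and a set $X\subseteq V$, define
$$H^X=\sum_S\hat H(S)\prod_{K\text{ an }X\text{-bridge of }S}y_K.$$
Distinct sets $S$ give distinct monomials, so $\|H^X\|_2=\|H\|_2$. The $V$-bridges are single edges, so $(F^V,P^V)$ has the law of $(F,P)$.

List the free vertices as $u_1,\dots,u_N$. We prove the following by induction on $j$, for a constant $C_q$ depending only on $q$.

**Claim.** Let $U_1,U_2\subseteq\{u_{j+1},\dots,u_N\}$ and $U_0\subseteq U_1\cup U_2$. Put $X=T\cup U_0\cup\{u_1,\dots,u_j\}$. Let $F_*$ be a sum of some terms of $F$, each containing all vertices of $U_1$. Let $P_*$ be a sum of some terms of $P$, each containing all vertices of $U_2$. Then
$$\mathbb E\Psi(F_*^X,P_*^X)\le(1+C_q\eta^\gamma)^j\,(q-1)^{qd/2}\,\eta^{2|U_1|+q|U_2|}.$$

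Since $n\eta^\gamma$ is a negative power of $n$, the case $j=N$ proves the lemma, after decreasing $c$ if necessary.

**Base case.** Let $j=0$. Call $y_K$ *special* if $V(K)$ meets $U_0$. Each monomial contains at most $\Delta|U_0|$ special variables. An $X$-bridge that avoids $U_0$ is also a $T$-bridge. Hence $F_*^X$ and $P_*^X$ share only special variables, and $P_*^X$ has degree at most $d$ in the others.

Let $\alpha$ and $\beta$ be the conditional second moments of $F_*^X$ and $P_*^X$ given the special variables. Both are sums of squares of polynomials of degree at most $\Delta|U_0|$. Conditional independence and (2), followed by Cauchy–Schwarz and (3), give
$$\begin{aligned}
\mathbb E\Psi(F_*^X,P_*^X)&\le(q-1)^{qd/2}\,\mathbb E[\alpha\beta^{q/2}]\le(q-1)^{qd/2}\,\|\alpha\|_2\|\beta\|_q^{q/2}\\
&\le(q-1)^{qd/2}\,n^{\kappa|U_0|}\,\|F_*\|_2^2\|P_*\|_2^q.
\end{aligned}$$

Consider a uniformly random member of a $T$-type that occurs in $F$ or $P$. Its free vertices form a uniformly random set of some fixed size, at most $2\log^2n$. Thus $T$-invariance gives
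$$\|F_*\|_2\le(2\log n/\sqrt n)^{|U_1|},\qquad\|P_*\|_2\le(2\log n/\sqrt n)^{|U_2|}.$$
The base case follows, because $|U_0|\le(2|U_1|+q|U_2|)/2$ and $2\log n\le n^{\kappa/2}$.

**Induction step.** Let $u=u_j$ and $X^-=X\setminus\{u\}$. Write $F_*=F_0+F_1$ and $P_*=P_0+P_1$, where subscript $1$ collects the terms containing $u$. Let $\mathcal F$ be the $\sigma$-algebra generated by the $y_K$ with $u\notin V(K)$. Then $F_0^X=F_0^{X^-}$ and $P_0^X=P_0^{X^-}$, and both are $\mathcal F$-measurable.

If $u\in V(S)$, exactly one $X^-$-bridge $K$ of $S$ contains $u$. It is the union of the $X$-bridges containing $u$, and all other bridges are the same for $X$ and $X^-$. In both models, the monomial of $S$ is therefore the same $\mathcal F$-measurable factor times a variable $\xi_K$. For $X^-$ we have $\xi_K=y_K$. For $X$, it is the product of the signs of the $X$-bridges of $K$.

In either model, the $\xi_K$ are centred, orthonormal and independent of $\mathcal F$. So the pair $(F_1,P_1)$ has the same conditional first and second moments in the two models.

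Expand $\Psi(a+a',b+b')$ to second order in $(a',b')$. The second-order Taylor remainder of $|b+b'|^q$ is zero for $q=2$, is $O(|b'|^q)$ for $2<q\le3$, and is $O(|b|^{q-3}|b'|^3+|b'|^q)$ for $q>3$. Hence the remainder for $\Psi$ is at most a constant times a sum of boundedly many terms
$$|a|^{2-r}|a'|^r|b|^{q-s}|b'|^s,\qquad 0\le r\le2,\quad0\le s\le q,\quad r+s\ge\gamma.\tag{9}$$
Substitute $(a,a',b,b')=(F_0,F_1,P_0,P_1)$. The Taylor polynomial has the same expectation in both models.

Let $B$ be the claimed bound with $j-1$ in place of $j$. For $\sigma,\tau\in\{0,1\}$, the induction hypothesis gives, in both models,
$$\mathbb E\Psi(F_\sigma,P_\tau)\le B\eta^{2\sigma+q\tau}.$$
To see this, add $u$ to $U_1$ if $\sigma=1$, and to $U_2$ if $\tau=1$. For the model $X$, also add $u$ to $U_0$. This is allowed unless $\sigma=\tau=0$, in which case the models coincide.

Each term (9) is a weighted geometric mean of the four quantities $\Psi(F_\sigma,P_\tau)$. The weights are those of independent Bernoulli variables $\sigma,\tau$ with means $r/2$ and $s/q$. By Hölder's inequality, the term has expectation at most $B\eta^{r+s}\le B\eta^\gamma$.

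Finally, the induction hypothesis gives $\mathbb E\Psi(F_*^{X^-},P_*^{X^-})\le B$. Therefore $\mathbb E\Psi(F_*^X,P_*^X)\le(1+C_q\eta^\gamma)B$. ∎

### A.4 Proof of Lemma 5.3

Fix $x$ and put $\rho=1-1/L$. Let $y_e$ be independent signs with means $\rho x_e$, and let $\zeta_e=y_e-\rho x_e$. Checking monomials shows that
$$\tilde f(x)=\mathbb Ef(y),\qquad\partial_J\tilde f(x)=\left(\frac{\rho}{1-\rho^2}\right)^s\mathbb E\Big[f(y)\prod_{e\in J}\zeta_e\Big]\quad(|J|=s).$$
The $\zeta_e$ are independent, centred and lie in $[-2,2]$. Given $\zeta$, draw independent signs $\sigma_e$ with means $\zeta_e/2$. Unconditionally, these signs are independent and uniform. If $\sum_Ja_J^2=1$, then Jensen's inequality and (2) give
$$\Big\|\sum_Ja_J\prod_{e\in J}\zeta_e\Big\|_q\le2^s\Big\|\sum_Ja_J\prod_{e\in J}\sigma_e\Big\|_q\le(2\sqrt q)^s.$$
Since $0\le f\le1$ and $\rho/(1-\rho^2)\le L$, Hölder's inequality yields
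$$\sum_Ja_J\,\partial_J\tilde f(x)\le(2L\sqrt q)^s\,\tilde f(x)^{1-1/q}.$$
Maximise over $(a_J)$ and square. ∎

### A.5 Proof of Theorem 5.4

Put $L=Cm\log k$, $c=\min(c(q),c(2),1/2)$, $\Delta=c\log n$ and $d=\ell/((1-\delta)m)$. For large $k$ we have $L\le\log^2n$. Call a bridge *small* if it has at most $(1-\delta)m$ edges, and *large* otherwise.

**Step 1: profiles.** Given $S$ with $|S|\le\ell$, form $J\subseteq S$ by choosing one edge at each vertex whose degree in $S$ exceeds $\Delta$. Since $k\le n$, we have $|J|\le2L/\Delta=O(m)$.

Put $T_J=V(J)\cup\{1\}$. Write $S\setminus J=A\cup B$, where $A$ is the union of its small $T_J$-bridges and $B$ is the union of its large ones. The *profile* of this decomposition consists of:

- the orbit $\mathcal O$ of $(J,A)$ under permutations fixing vertex $1$;
- the number $b$ of free vertices of $B$.

We count the profiles. Up to permutation, there are $2^{O(m^2)}$ choices of $J$. Given $J$, every type of small bridge can be drawn on a fixed set of $O(m)$ vertices. The number of these types is therefore at most
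$$\sum_{j\le(1-\delta)m}\binom{O(m^2)}{j}\le(O(m))^{(1-\delta)m}=(\log k)^{1-\delta+o(1)}.$$
The type of $A$ is determined by the multiplicities of its bridge types, each of which is at most $L$. Also $b\le2L$. So the number of profiles is at most
$$2^{O(m^2)}\,(2L+1)\,(L+1)^{(\log k)^{1-\delta+o(1)}}=k^{o(1)}.$$

**Step 2: approximate factorisation.** Fix a profile $(\mathcal O,b)$, and let $s=|J|$. Let $\tau$ range over pairs $(J,\mathfrak a)$, where $\mathfrak a$ is the $T_J$-type of some $A$ with $(J,A)\in\mathcal O$. Permutations fixing vertex $1$ act transitively on these pairs. Each $J$ occurs in at most $(2s)!=k^{o(1)}$ of them, because a permutation preserving $J$ acts on types through its restriction to $T_J$.

Call an edge set $B$ *admissible* for $\tau$ if:

- it has $b$ free vertices, each of degree at most $\Delta$;
- all its $T_J$-bridges are large;
- $s+|A|+|B|\le\ell$ for $A\in\mathfrak a$.

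Such a set has at most $d$ bridges. Write $A\perp B$ if $A$ and $B$ have no common free vertex. By invariance, $\hat f_i(J\cup A\cup B)$ has the same value $c_{i\tau}(B)$ for all $A\in\mathfrak a$ with $A\perp B$. With $A\in\mathfrak a$ and $B$ admissible, define
$$F_\tau=|\mathfrak a|^{-1/2}\sum_Ax_A,\qquad P_{i\tau}=|\mathfrak a|^{1/2}\sum_Bc_{i\tau}(B)x_B,\qquad Q_{i\tau}=\sum_{A\perp B}c_{i\tau}(B)x_{A\cup B}.$$
The monomials in $Q_{i\tau}$ are distinct, since bridge sizes recover $A$ and $B$ from their union. Put $w_i=\sum_\tau\|Q_{i\tau}\|_2^2$. By Step 1,
$$W(\ell)\le\sum_{\text{profiles}}\sum_iw_i.\tag{10}$$

For fixed $B$, a uniformly random $A\in\mathfrak a$ shares a free vertex with $B$ with probability at most $8L^2/n$. Hence
$$\|Q_{i\tau}\|_2^2\ge(1-8L^2/n)\|P_{i\tau}\|_2^2,\qquad\text{and so}\qquad\sum_\tau\|P_{i\tau}\|_2^2\le2w_i.\tag{11}$$

Let $E_{i\tau}=F_\tau P_{i\tau}-Q_{i\tau}$. Its degree is at most $\ell-s$. Its monomials have fewer free vertices than those of $Q_{i\tau}$, so the two polynomials are orthogonal. The pair $F_\tau,P_{i\tau}$ satisfies the hypotheses of Lemma 5.2, and $\|F_\tau\|_2=1$. That lemma with exponent $2$, together with (11), gives
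$$\|E_{i\tau}\|_2^2=\|F_\tau P_{i\tau}\|_2^2-\|Q_{i\tau}\|_2^2\le2n^{-c}\|P_{i\tau}\|_2^2.\tag{12}$$

**Step 3: one index.** Assume $w_i>0$. Define $\tilde f_i$ as in Lemma 5.3. Then $\tilde f_i\ge0$, $\sum_i\tilde f_i\le1$ and $\mathbb E\tilde f_i=\mu_i$. Since $(1-1/L)^L\ge1/4$,
$$\frac{w_i}4\le\sum_\tau\langle\partial_J\tilde f_i,Q_{i\tau}\rangle=\sum_\tau\langle\partial_J\tilde f_i,F_\tau P_{i\tau}\rangle-\sum_\tau\langle\partial_J\tilde f_i,E_{i\tau}\rangle.\tag{13}$$

The last sum involves only coefficients $\hat f_i(S)$ with $|S|\le\ell$. Each such $S$ contains at most $L^s=k^{o(1)}$ sets $J$. By Cauchy–Schwarz, (11) and (12), this sum has absolute value at most
$$k^{o(1)}\big(n^{-c}\,W_i(\ell)\,w_i\big)^{1/2}.$$

For the other sum, note that $\|P_{i\tau}\|_2$ does not depend on $\tau$, by transitivity. Set
$$\omega=\operatorname{avg}_\tau F_\tau^2,\qquad Y_i=\operatorname{avg}_\tau\frac{F_\tau^2|P_{i\tau}|^q}{\|P_{i\tau}\|_2^q},\qquad\sigma_i=\mathbb E[\tilde f_i\,\omega].$$
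The function $\omega$ has mean one and does not depend on $i$, so $\sum_i\sigma_i\le1$. Lemma 5.2 gives $\mathbb EY_i\le2(q-1)^{qd/2}$. By (11) and Hölder's inequality over $\tau$, we have pointwise
$$\sum_\tau F_\tau^2P_{i\tau}^2\le2w_i\,\omega^{1-2/q}\,Y_i^{2/q}.$$

Now apply Cauchy–Schwarz over $\tau$, then Lemma 5.3, and then Hölder's inequality. Since $(2s)!\,(4qL^2)^s=k^{o(1)}$, we get
$$\begin{aligned}
\sum_\tau\langle\partial_J\tilde f_i,F_\tau P_{i\tau}\rangle
&\le k^{o(1)}\sqrt{w_i}\;\mathbb E\Big[\tilde f_i^{1/2}\,(\tilde f_i\omega)^{1/2-1/q}\,Y_i^{1/q}\Big]\\
&\le k^{o(1)}\sqrt{w_i}\;\mu_i^{1/2}\,\sigma_i^{1/2-1/q}\,(q-1)^{d/2}.
\end{aligned}$$
Substituting both estimates in (13) yields
$$w_i\le k^{o(1)}\Big((q-1)^d\,\mu_i\,\sigma_i^{1-2/q}+n^{-c}\,W_i(\ell)\Big).$$
This also holds when $w_i=0$.

**Step 4: summation.** Since $\mu_i\le1/k$, Hölder's inequality gives
$$\sum_i\mu_i\sigma_i^{1-2/q}\le k^{-(1-2/q)}\sum_i\mu_i^{2/q}\sigma_i^{1-2/q}\le k^{-(1-2/q)}.$$
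Summing over the $k^{o(1)}$ profiles in (10), we obtain
$$W(\ell)\le k^{-(1-2/q)+o(1)}(q-1)^d+k^{o(1)}n^{-c}\,W(\ell).$$
As $k\le n$, the coefficient of $W(\ell)$ on the right tends to zero. Moving that term to the left proves the theorem. ∎

### A.6 Proof of Theorem 3.3

Proposition 4.3 and Lemma 4.4 give sufficiency in (a) and the lower bound in (b), with $M+1=k^{1+o(1)}$ indices. Here we fix Gaussian vectors for which $R(\lambda)$ is at least its mean. We also use $\tanh(ht/2)=(1+o(1))\tanh(mt/2)$, which follows from concavity.

For the upper bounds, fix $0<\delta<1$ and consider any scheme. First take $\ell=\frac12(1-\delta)^2m\log k$. If $q>2$ is close enough to $2$, then
$$1-\frac2q>\frac{1-\delta}2\log(q-1).$$
Theorem 5.4 then gives $W(\ell)\le k^{-\beta}$ for some $\beta=\beta(\delta)>0$ and all large $k$. By (1),
$$R(\lambda)\le k^{-\beta}+k^{-(1-\delta)^2mt/2}.\tag{14}$$
This proves necessity in (a).

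For (b), we may pass to a subsequence along which $mt\to a\in[0,\infty]$.

*Case $a=0$.* The first term in (14) is negligible compared with the second. Letting $\delta\to0$ gives the required bound.

*Case $0<a<\infty$.* Apply Theorem 5.4 with $q-1=e^{(1-\delta)^2a}$ and $C=\max(1,2/a)$, and put $L=Cm\log k$. For large $n$ and every $\ell\le L$,
$$e^{-t\ell}(q-1)^{\ell/((1-\delta)m)}\le1.$$
Also $e^{-tL}\le1/k$. Therefore (1) gives
$$R(\lambda)\le(L+1)\,k^{-(1-2/q)+o(1)}+\frac1k.$$
Since $1-2/q=\tanh\big((1-\delta)^2a/2\big)$, letting $\delta\to0$ gives the required bound.

*Case $a=\infty$.* By (1), $R(\lambda)$ is nonincreasing in $t$. Compare with $t=a'/m$ for fixed $a'$, and let $a'\to\infty$. This gives $R(\lambda)\le k^{-1+o(1)}$, as required. ∎

### A.7 Proof of Proposition 6.1

Take a path $u_1,\dots,u_s$, marked at $u_1$, and attach $a_j\ge1$ leaves to each $u_j$. There are $\binom{\nu-s-1}{s-1}$ such marked trees on $\nu$ vertices, and they are pairwise non-isomorphic. They therefore contain an $h$-family with
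$$h=\nu=O\big(D^{1/(s-1)}\big)\le\sqrt{\log k}.$$
The assumption on $t$ gives $ht\log k\to0$, so Proposition 4.3(a) applies.

To compute the signatures, enumerate the at most $n^{s+1}$ placements of $v,u_1,\dots,u_s$. For each placement, the signed sum over all choices of leaves is the coefficient of $y_1^{a_1}\cdots y_s^{a_s}$ in
$$\prod_{u\notin\{v,u_1,\dots,u_s\}}\Big(1+\sum_{j=1}^sx_{uu_j}y_j\Big).$$
Multiplying the factors and discarding terms of degree above $\nu$ takes $n\nu^{O(s)}=n^{1+o(1)}$ operations. Rounding all signatures takes a further $O(nMD)\le n^{2+o(1)}$ operations. The total is $n^{s+2+o(1)}$. ∎
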